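# Stabilizable Spectra of Open Markovian Quantum Systems up to a Bounded Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which spectra can unrestricted Hamiltonian control maintain against given Markovian noise, if each eigenvalue is prescribed only up to a constant factor? We answer this for every time-independent GKS–Lindblad generator in finite dimension. Every spectrum whose multiplicities match a flag of common invariant subspaces of the Lindblad terms is stabilizable, and every stabilizable spectrum lies within a bounded factor of such a spectrum. It also lies within a bounded factor of the spectrum of a fixed point, not necessarily attractive, of a constant Hamiltonian no stronger than the noise. These factors depend on the generator. A qutrit example shows that time-dependent control does stabilize more than constant Hamiltonians, by a factor that cannot be bounded in terms of the dimension.

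## 1. Introduction

Hamiltonian control cannot change the eigenvalues of a density matrix directly. It can only choose the eigenbasis on which the noise acts. When the control is fast and unrestricted, this leads to a reduced control system on the simplex of spectra, studied by Rooney, Bloch and Rangan [11] and by Malvetti, vom Ende, Dirr and Schulte-Herbrüggen [10]. Its *stabilizable* points are the spectra that can be held indefinitely with arbitrary accuracy.

The stabilizable set is known in a few situations. It is the whole simplex exactly when the Lindblad terms are simultaneously triangularizable [10, Thm. 3.8]. For unital systems it is a union of degeneracy planes [10, Thm. 5.6]. The ranks of its points are the dimensions of the common invariant subspaces of the Lindblad terms [10, Prop. 3.5]. The qubit is solved in [9], and finite control sets are treated in [11, 15]. Beyond these cases the set is regarded as difficult to compute [10, Sec. 3.1].

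We ask instead what the stabilizable set looks like *on a logarithmic scale*. This is the natural scale at low temperature, where the eigenvalues span many orders of magnitude and only their relative errors are informative. Which hierarchies of eigenvalues can be maintained? Which Gibbs distributions can be held at every temperature? How much do fast, time-dependent controls gain over a weak constant Hamiltonian? To our knowledge these questions have not been considered, and they turn out to have algebraic answers for all generators.

For constant Hamiltonians, Sauer, Gneiting and Buchleitner [12] characterize the nondegenerate stationary states of a given dissipator by polynomial equations; see also [8]. They also compare static and periodic control for time-averaged objectives in one- and two-qubit examples. Such criteria test a given state. Our problem is whether a state with approximately a given spectrum exists.

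Flow ratios, averaging over permutations, and the compactness argument behind Lemma 2.4 come from [10]. The projection in Lemma 3.2 is isotonic regression [2]. The use of Jacobi matrices in Lemma 4.4 is suggested by the permutohedral structure of their isospectral sets [3, 14], and the limit taken there follows the method of approximate selections [1].

## Outline and Main Results

Section 2 introduces three sets of spectra. Besides the stabilizable set $\mathsf{stab}$, these are the algebraically defined *skeleton* $\mathsf{skel}$ and the set $\mathsf{fix}$ of spectra held by constant Hamiltonians no stronger than the noise. Let $[S]_C$ denote the spectra that agree with a point of $S$ up to a factor $C$ in each entry. Theorems 3.1 and 4.1 show that for every generator there is a finite $C$ with

$$
\mathsf{skel}\subseteq\mathsf{stab}\subseteq[\mathsf{skel}]_C ,\qquad \mathsf{fix}\subseteq\mathsf{stab}\subseteq[\mathsf{fix}]_C .
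$$

Section 3 also characterizes the Gibbs distributions that are stabilizable at all temperatures (Cor. 3.4). It shows that the unital and triangularizable systems of [10] are precisely those with $\mathsf{stab}=\mathsf{skel}$ (Cor. 3.5). Section 4 treats constant Hamiltonians and contains the qutrit example (Thm. 4.6). Section 5 bounds the time that an arbitrary full-rank trajectory can spend far from the skeleton (Thm. 5.1).

## 2. Tools and Methods

### 2.1. The Reduced Control System

Let $2\le n<\infty$. We consider the controlled GKS–Lindblad equation [4, 7]

$$
\dot\rho=-\mathrm i[H(t),\rho]-L(\rho),\qquad -L(\rho)=\sum_{k=1}^r\Big(V_k\rho V_k^*-\tfrac12(V_k^*V_k\rho+\rho V_k^*V_k)\Big),\tag{2.1}
$$

with fixed Lindblad terms $V_k\in\mathbb C^{n\times n}$. Here $H$ is the total Hamiltonian, including any drift. We measure the strength of the noise by $\kappa=\sum_k\|V_k\|_2^2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We write $\Delta$ for the probability simplex in $\mathbb R^n$, $\Delta_\downarrow$ for its non-increasing vectors, and $\mathbf e=(1,\dots,1)^\top$.

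For $U\in\mathrm U(n)$ put $J_{ij}(U)=\sum_k|(U^*V_kU)_{ij}|^2$. These numbers sum to $\kappa$. The diagonal of $-U^*L(U\operatorname{diag}(\lambda)U^*)U$ is the vector $-L_U\lambda$ with entries

$$
(-L_U\lambda)_i=\sum_j\big(J_{ij}(U)\lambda_j-J_{ji}(U)\lambda_i\big).\tag{2.2}
$$

The reduced control system of [10] is $\dot\lambda=-L_{U(t)}\lambda$. Its set of generators $\mathfrak L=\{-L_U:U\in\mathrm U(n)\}$ is compact and invariant under conjugation by permutation matrices.

**Definition 2.1.** Following [10], $\lambda\in\Delta$ is *stabilizable* if $A\lambda=0$ for some $A\in\operatorname{conv}\mathfrak L$, and *strongly stabilizable* if this holds for some $A\in\mathfrak L$. The set of stabilizable points is $\mathsf{stab}$. By $\mathsf{fix}$ we denote the set of eigenvalue vectors, in any order, of fixed points of (2.1) with constant $H$ satisfying $\|H\|_2\le\kappa$.

The commutator $[H,\rho]$ has zero diagonal in an eigenbasis of $\rho$. Hence the spectrum of a fixed point of any constant Hamiltonian is strongly stabilizable, and $\mathsf{fix}\subseteq\mathsf{stab}$. Both sets are compact and permutation invariant. For $S\subseteq\Delta$ and $C\ge1$ we set

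$$
[S]_C=\{\lambda\in\Delta:\ \text{some }\mu\in S\text{ satisfies }\mu_i/C\le\lambda_i\le C\mu_i\text{ for all }i\}.
$$

### 2.2. Lazy Flags and the Skeleton

A common invariant subspace of the $V_k$ is called *lazy* [10]. A *lazy flag of type* $D\subseteq\{1,\dots,n-1\}$ is a chain of lazy subspaces whose dimensions, apart from $0$ and $n$, are the elements of $D$. Cutting $\{1,\dots,n\}$ after each $d\in D$ produces intervals, which we call the *blocks* of $D$. For $\lambda\in\Delta$ with non-increasing rearrangement $\lambda^\downarrow$, and for $x\ge1$, let

$$
D_x(\lambda)=\{d:\lambda^\downarrow_d>x\lambda^\downarrow_{d+1}\},\qquad D(\lambda)=D_1(\lambda).
$$

**Definition 2.2.** The *lazy complex* $\Sigma$ is the set of types of lazy flags. It contains $\emptyset$ and is closed under taking subsets. The *skeleton* is $\mathsf{skel}=\{\lambda\in\Delta:D(\lambda)\in\Sigma\}$.

**Lemma 2.3.** *If $D_x(\lambda)\in\Sigma$, then $\lambda\in[\mathsf{skel}]_{x^{n-1}}$.*

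*Proof.* Within each block of $D_x(\lambda)$ the entries of $\lambda^\downarrow$ differ by a factor of at most $x^{n-1}$. Replacing them by their average gives a point of the skeleton. ∎

### 2.3. Joint Flow Ratios

For $A\in\operatorname{conv}\mathfrak L$ and $S\subseteq\{1,\dots,n\}$, equation (2.2) gives

$$
\sum_{i\in S}(A\lambda)_i=\sum_{i\in S,\ j\notin S}(A_{ij}\lambda_j-A_{ji}\lambda_i).\tag{2.3}
$$

The inflow and outflow of [10] are $f^d_{\sf in}(A)=\sum_{i\le d<j}A_{ij}$ and $f^d_{\sf out}(A)=\sum_{i\le d<j}A_{ji}$. Both lie in $[0,\kappa]$, and $f^d_{\sf out}(-L_U)=0$ exactly when the first $d$ columns of $U$ span a lazy subspace. For $\lambda\in\Delta_\downarrow$, (2.3) implies

$$
\lambda_nf^d_{\sf in}(A)-\lambda_1f^d_{\sf out}(A)\ \le\ \sum_{i\le d}(A\lambda)_i\ \le\ \lambda_{d+1}f^d_{\sf in}(A)-\lambda_df^d_{\sf out}(A).\tag{2.4}
$$

We need to control several cuts at once, so we define the *joint flow ratio*

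$$
R_D=\sup\{R\ge1:\ \text{some }A\in\operatorname{conv}\mathfrak L\text{ satisfies }f^d_{\sf in}(A)\ge Rf^d_{\sf out}(A)\text{ for all }d\in D\}.
$$

Averaging any generator over all permutations shows that $R=1$ is admissible. If some type is missing from $\Sigma$, put

$$
\gamma=\min_{D\notin\Sigma}\ \min_{U\in\mathrm U(n)}\ \frac1{|D|}\sum_{d\in D}f^d_{\sf out}(-L_U),\qquad R_*=\max_{D\notin\Sigma}R_D .
$$

Otherwise put $R_*=1$.

**Lemma 2.4.** *If $D\in\Sigma$, then $R_D=\infty$. If $D\notin\Sigma$, then $\gamma>0$, $R_D\le\kappa/\gamma$, and the supremum defining $R_D$ is attained.*

*Proof.* If $D\in\Sigma$, a basis adapted to a lazy flag makes all outflows at $D$ vanish. For $D\notin\Sigma$ no basis does so, and $\gamma>0$ by compactness. By linearity, each $A\in\operatorname{conv}\mathfrak L$ then has $f^d_{\sf out}(A)\ge\gamma$ for some $d\in D$. This gives the bound, and compactness of $\operatorname{conv}\mathfrak L$ gives attainment. ∎

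## 3. The Stabilizable Set

### 3.1. Inner and Outer Bounds

**Theorem 3.1.** *Let the Lindblad terms be arbitrary, and let $\lambda\in\Delta_\downarrow$.*

*(i) If $D(\lambda)\in\Sigma$, or if $D(\lambda)\notin\Sigma$ and $\lambda_1\le R_{D(\lambda)}\lambda_n$, then $\lambda$ is stabilizable.*

*(ii) If $\lambda$ is stabilizable, then every $D\notin\Sigma$ contains an index $d$ with $\lambda_d\le R_D\lambda_{d+1}$.*

*In particular, $\mathsf{skel}\subseteq\mathsf{stab}\subseteq[\mathsf{skel}]_{R_*^{n-1}}$.*

For spectra with two distinct values, (i) and (ii) together give an exact criterion. The proof consists of two lemmas.

**Lemma 3.2.** *Let $\lambda\in\Delta_\downarrow$. Suppose that some $A\in\operatorname{conv}\mathfrak L$ satisfies $\lambda_nf^d_{\sf in}(A)\ge\lambda_1f^d_{\sf out}(A)$ for all $d\in D(\lambda)$. Then $\lambda$ is stabilizable.*

*Proof.* By the separation theorem, it suffices to find for each $p\in\mathbb R^n$ some $A'\in\operatorname{conv}\mathfrak L$ with $p\cdot A'\lambda\ge0$.

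Let $\mathcal C$ be the closed convex cone of non-increasing vectors that are constant on the blocks of $D(\lambda)$. Let $q$ be the point of $\mathcal C$ nearest to $p$, and let $E=\{d:q_d>q_{d+1}\}\subseteq D(\lambda)$. Define $A'$ as the average of $\pi^\top A\pi$ over the permutations $\pi$ that preserve each block of $E$. Put $y=A'\lambda$.

This averaging leaves the inflow and outflow at each $d\in E$ unchanged. By (2.4), $\sum_{i\le d}y_i\ge0$ for $d\in E$. Since $\sum_iy_i=0$, summation by parts gives

$$
q\cdot y=\sum_{d\in E}(q_d-q_{d+1})\sum_{i\le d}y_i\ \ge\ 0 .
$$

Now let $B$ be a block of $E$. The matrix $A'$ commutes with all permutations of $B$, and it has non-positive diagonal and non-negative off-diagonal entries. Hence there are constants $\alpha_B$ and $\beta_B\ge0$ with $y_i=\alpha_B-\beta_B\lambda_i$ for $i\in B$. Thus $-y$ is non-increasing on each block of $E$ and constant on each block of $D(\lambda)$.

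As $q$ drops strictly between the blocks of $E$, it follows that $q-ty\in\mathcal C$ for small $t>0$. The nearest-point property yields $(p-q)\cdot y\ge0$. Adding the two inequalities gives $p\cdot y\ge0$. ∎

**Lemma 3.3.** *Let $\lambda\in\Delta_\downarrow$ be stabilizable, let $x\geq 1$, and let $D\subseteq D_x(\lambda)$. Then $R_D>x$.*

*Proof.* Choose $A\in\operatorname{conv}\mathfrak L$ with $A\lambda=0$, and choose $x'>x$ with $\lambda_d\ge x'\lambda_{d+1}$ for all $d\in D$. For these $d$ we have $\lambda_d>0$, and (2.4) gives

$$
x'\lambda_df^d_{\sf out}(A)\le x'\lambda_{d+1}f^d_{\sf in}(A)\le\lambda_df^d_{\sf in}(A).
$$

Hence $R_D\ge x'$. ∎

*Proof of Theorem 3.1.* Part (i) follows from Lemma 3.2, with $A$ taken either from a lazy flag or from the attained supremum in Lemma 2.4. Part (ii) is Lemma 3.3 with $x=R_D$. Finally, Lemma 3.3 shows that $D_{R_*}(\lambda)\in\Sigma$ for every stabilizable $\lambda$, so Lemma 2.3 applies. ∎

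### 3.2. Gibbs Distributions and the Cases of Equality

Although the outer bound involves a constant, it has exact consequences.

**Corollary 3.4.** *Given energies $E_1\le\dots\le E_n$, let $\lambda^\beta\in\Delta$ be proportional to $(e^{-\beta E_i})_i$. The following are equivalent:*

*(i) $\lambda^\beta$ is stabilizable for every $\beta\ge0$.*

*(ii) $\lambda^\beta$ is stabilizable for some sequence $\beta\to\infty$.*

*(iii) There is a lazy flag of type $\{d:E_d<E_{d+1}\}$.*

*Moreover, the stabilizable sets of two generators on $\mathbb C^n$ lie within a bounded factor of each other if and only if their lazy complexes coincide.*

*Proof.* Theorem 3.1(i) gives (iii) ⇒ (i), and (i) ⇒ (ii) is trivial. If $E_d<E_{d+1}$, then $\lambda^\beta_d/\lambda^\beta_{d+1}\to\infty$, so Theorem 3.1(ii) gives (ii) ⇒ (iii).

Equal complexes give equal skeleta, which proves one direction of the last claim. For the other, suppose that $D$ belongs only to the first complex, and choose energies with jumps exactly at $D$. Then every $\lambda^\beta$ is stabilizable for the first generator. For any fixed $C$ and large $\beta$, all points within a factor $C$ of $\lambda^\beta$ violate Theorem 3.1(ii) for the second generator. ∎

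Thus only the degeneracies of the energy levels matter, together with their order.

**Corollary 3.5.** *We have $\mathsf{stab}=\mathsf{skel}$ if and only if $L(\mathbb 1)=0$ or the $V_k$ are simultaneously triangularizable.*

*Proof.* In the triangularizable case $\mathsf{skel}=\Delta$. In general, (2.3) gives

$$
f^d_{\sf in}(-L_U)-f^d_{\sf out}(-L_U)=\sum_{i\le d}\big(-U^*L(\mathbb 1)U\big)_{ii}.
$$

If $L(\mathbb 1)=0$, inflows and outflows agree. Then $R_*=1$, and Theorem 3.1 gives equality.

Otherwise, let $U$ diagonalize the nonzero traceless matrix $-L(\mathbb 1)$ in non-increasing order. The difference above is then positive for every $d$, so $R_{\{1,\dots,n-1\}}>1$. By Theorem 3.1(i), all spectra near $\mathbf e/n$ with distinct entries are stabilizable. They lie in the skeleton only if there is a complete lazy flag. ∎

**Example 3.6.** For a qutrit there are five possible skeleta:

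- the barycenter alone;
- the three segments joining it to the vertices;
- the three segments joining it to the midpoints of the edges;
- all six of these segments;
- the whole triangle.

They occur when the Lindblad terms span, respectively, the full matrix algebra, the block upper triangular algebra with block sizes $(1,2)$, the one with block sizes $(2,1)$, the algebra $\mathbb C\oplus\mathbb C^{2\times2}$, and the upper triangular algebra.

**Example 3.7.** Take a register of qubits with local noise. Suppose that $q$ of them have both $\sigma_+$ and $\sigma_-$ among their Lindblad terms, while the others are only damped, dephased or noiseless. The lazy subspaces are the spaces $S\otimes\mathbb C^{2^q}$ with $S$ lazy for the other qubits, whose terms are triangularizable. So the skeleton consists of the spectra whose multiplicities are all divisible by $2^q$. All of these are stabilizable. Conversely, the eigenvalues of any stabilizable spectrum come in groups of $2^q$ that agree up to a bounded factor.

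## 4. Constant Hamiltonians

### 4.1. Weak Constant Hamiltonians Lose Only a Bounded Factor

Lemma 3.2 uses convex combinations of generators, which correspond to rapid switching between bases. Up to a bounded factor, neither the switching nor the strength of the controls is needed.

**Theorem 4.1.** *For arbitrary Lindblad terms there is a finite $C$, depending on them, such that $\mathsf{stab}\subseteq[\mathsf{fix}]_C$.*

The fixed points $\rho_*$ obtained need not be unique or attractive. They are stable in the relevant sense, because the evolution preserves inequalities $\rho_*/x\le\rho\le x\rho_*$.

Fix a maximal lazy flag $0=F_0\subsetneq\dots\subsetneq F_m=\mathbb C^n$, and work in an orthonormal basis adapted to it. Let $P_j$ be the orthogonal projection onto *block* $j$, the space $F_j\ominus F_{j-1}$, and let $n_j$ be its rank. Put $P_S=\sum_{j\in S}P_j$ and $Q_j=P_1+\dots+P_j$, with $Q_0=0$. Then $P_lV_kP_j=0$ for $l>j$. By maximality, the compressions $V_k^{(j)}=P_jV_kP_j$ act irreducibly on block $j$.

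Call $j<m$ a *break* if $n_j\ne n_{j+1}$, and let $N$ be the set of breaks. The breaks cut $\{1,\dots,m\}$ into intervals, called *runs*. All blocks in a run $I$ have the same dimension $s_I$.

**Proposition 4.2.** *There are constants $C_1\ge n$ and $K\ge1$, depending only on the $V_k$ and the flag, with the following property. Let $w_1,\dots,w_m$ be positive weights with sum $1$ and $w_j\ge Kw_{j+1}$ for all $j<m$. Then there is $\lambda\in\mathsf{fix}$ whose $n_j$ entries in block $j$ sum to $w_j$ and lie in $[w_j/C_1,w_j]$.*

We prove this in three lemmas, by finding a basis in which the net flow into every block vanishes. Across a break, a small rotation creates enough outflow. Inside a run it may create none, and there we use that the blocks can be permuted.

**Lemma 4.3.** *There are $\tau,c>0$ and a continuous map $W:[0,\tau]^N\to\mathrm U(n)$ such that, with $V_k^\theta=W(\theta)^*V_kW(\theta)$, the following hold.*

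*(i) $W(\theta)$ commutes with $Q_j$ unless $j\in N$ and $\theta_j>0$.*

*(ii) If $j\in N$ and $\theta_j=\tau$, then $\sum_k\|(\mathbb 1-Q_j)V_k^\theta Q_j\|_2^2\ge c$.*

*(iii) If $I$ is a run and $P\le P_I$ is an orthogonal projection whose rank is not divisible by $s_I$, then $\sum_k\|(P_I-P)V_k^\theta P\|_2^2\ge c$.*

*Proof.* For $j\in N$ choose $Y_j=P_{j+1}Y_jP_j\ne0$, and put $W(\theta)=\exp\sum_{j\in N}\theta_j(Y_j-Y_j^*)$. If $N=\emptyset$, then $W=\mathbb 1$. Part (i) is clear.

Block triangularity gives

$$
P_{j+1}V_k^\theta P_j=\theta_j\big(V_k^{(j+1)}Y_j-Y_jV_k^{(j)}\big)+O(\|\theta\|_\infty^2).
$$

By Schur's lemma the bracket is nonzero for some $k$, since irreducible families of different dimensions have no nonzero intertwiner. If $\theta_j=\tau$, the linear term is of order $\tau$ and the error is $O(\tau^2)$. This proves (ii) for small $\tau$ and a suitable $c$.

For a run $I=\{a+1,\dots,b\}$, the compressions $P_IV_kP_I$ represent the action on $F_b/F_a$. By the Jordan–Hölder theorem, all their common invariant subspaces have dimension divisible by $s_I$. So at $\theta=0$ the sum in (iii) is positive on the compact set of admissible $P$. By continuity it stays bounded below when $\tau$ is small. ∎

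Let $\mathcal S_j$ be the set of positive semi-definite operators on block $j$ with trace $w_j$. For $U\in\mathrm U(n)$ and $\sigma=\bigoplus_j\sigma_j$ with $\sigma_j\in\mathcal S_j$, define

$$
X=-U^*L(U\sigma U^*)U,\qquad X_j=P_jXP_j,\qquad h_j=\operatorname{tr}X_j,\qquad\phi_j=h_1+\dots+h_j .
$$

Note that $\phi_0=\phi_m=0$. We can diagonalize $\sigma$ by a block diagonal unitary and absorb that unitary into $U$ without changing the $h_j$. Therefore (2.3) gives the sign rule

$$
UP_SU^*\text{ projects onto a lazy subspace}\quad\Longrightarrow\quad\sum_{j\in S}h_j\ge0.\tag{4.1}
$$

**Lemma 4.4.** *For any positive weights there are $\theta\in[0,\tau]^N$, a unitary $Z$ commuting with $P_I$ for every run $I$, and $\sigma$ as above, such that for $U=W(\theta)Z$ the following hold.*

*(i) $X_j=h_j\sigma_j/w_j$ for all $j$.*

*(ii) For $j\in N$ we have $\phi_j\ge0$, and $\phi_j>0$ only if $\theta_j=\tau$.*

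*(iii) If $l$ lies in a run with last element $b$, then $h_l\le\phi_b$.*

*Proof.* For each run $I$, identify the range of $P_I$ with $\mathbb C^I\otimes\mathbb C^{s_I}$. Let $T_I$ be the adjacency matrix of the path on $I$. For $x\in\mathbb R^m$ and $\varepsilon>0$, the matrix $\operatorname{diag}(x|_I)+\varepsilon T_I$ is a Jacobi matrix. Its eigenvalues are therefore simple, and its eigenvectors have nonzero first entry. Hence there is a unique real orthogonal matrix $O_{I,\varepsilon}(x)$ with positive first column such that

$$
O_{I,\varepsilon}(x)\,\big(\operatorname{diag}(x|_I)+\varepsilon T_I\big)\,O_{I,\varepsilon}(x)^\top
$$

is diagonal with decreasing entries. It depends continuously on $x$. Put $Z_\varepsilon(x)=\bigoplus_IO_{I,\varepsilon}(x)\otimes\mathbb 1$.

Let $\Pi$ be the nearest-point projection onto the compact convex set $[0,\tau]^N\times[-1,1]^m\times\prod_j\mathcal S_j$. By Brouwer's theorem, the equation

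$$
(\theta,x,\sigma)=\Pi\Big(\theta+(\phi_j)_{j\in N},\ \ x-h,\ \ \big(\sigma_j+X_j-h_j\sigma_j/w_j\big)_j\Big),\tag{4.2}
$$

evaluated at $U=W(\theta)Z_\varepsilon(x)$, has a solution. Let $\varepsilon\to0$ along a sequence for which these solutions and the orthogonal matrices converge. In the limit, (4.2) holds with $U=W(\theta)Z$, where

$$
Z=\bigoplus_IO_I\otimes\mathbb 1,\qquad O_I\operatorname{diag}(x|_I)O_I^\top=\operatorname{diag}\big((x|_I)^\downarrow\big).\tag{4.3}
$$

(i) The operator $Y=X_j-h_j\sigma_j/w_j$ on block $j$ is Hermitian and traceless. By (4.2), $\sigma_j$ maximizes $\operatorname{tr}(Y\,\cdot)$ on $\mathcal S_j$. So its range lies in the eigenspace of the largest eigenvalue $y$ of $Y$. If $v$ lies in block $j$ and $\sigma_jv=0$, the form of $L$ gives $\langle v,Yv\rangle=\langle v,Xv\rangle\ge0$. Hence $0=\operatorname{tr}Y\ge y\operatorname{rank}\sigma_j$. Thus $y\le0$, and $Y=0$.

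(ii) By (4.2), $\phi_j>0$ forces $\theta_j=\tau$, and $\phi_j<0$ forces $\theta_j=0$. In the latter case $UQ_jU^*=Q_j$, which contradicts (4.1).

(iii) Let $I=\{a+1,\dots,b\}$ be a run, and put $S=\{l\in I:x_l>-1\}$. We claim that

$$
\phi_a+\sum_{l\in S}h_l\ge0.\tag{4.4}
$$

For $S=\emptyset$ or $S=I$ this follows from (ii) and $\phi_0=\phi_m=0$. Otherwise, comparing spectral projections in (4.3) gives $Z(Q_a+P_S)Z^*=Q_{a+|S|}$. Since $a+|S|$ is not a break, this projection commutes with $W(\theta)$. So (4.1) proves the claim.

By (4.2), $h_l\le0$ on $S$ and $h_l\ge0$ on $I\setminus S$. By (4.4), $\sum_{l\in I\setminus S}h_l\le\phi_b$. As $\phi_b\ge0$, we obtain $h_l\le\phi_b$ for all $l\in I$. ∎

We now fix the constants

$$
C_0=\max\{1,2n\kappa/c\},\qquad C_1=nC_0^n,\qquad K=C_1\max\{9,\kappa/c\}.
$$

**Lemma 4.5.** *If $w_j\ge Kw_{j+1}$ for all $j<m$, then the data of Lemma 4.4 satisfy $\sigma_j\ge(w_j/C_1)P_j$ and $X_j=0$ for all $j$.*

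*Proof.* After absorbing a block diagonal unitary into $Z$, we may assume that $\sigma=\operatorname{diag}(\lambda)$. Write $J=J(U)$ and $g_p=\sum_qJ_{qp}$, so that $\sum_pg_p=\kappa$.

The entries of $\lambda$ in block $j$ are at most $w_j$. Hence (2.3) gives $\phi_b\le\kappa w_{b+1}$ for $b<m$. By Lemma 4.4(iii), $h_l\le\kappa w_l$ for all $l$. Lemma 4.4(i) then gives $X_{pp}\le\kappa\lambda_p$, and by (2.2),

$$
(J\lambda)_p=X_{pp}+g_p\lambda_p\le2\kappa\lambda_p\qquad\text{for all }p.\tag{4.5}
$$

Fix a run $I$, and let $\mu_1\ge\mu_2\ge\cdots$ be the entries of $\lambda$ in its blocks. Suppose that $s_I$ does not divide $d$. By Lemma 4.3(iii), the rates $J_{pq}$ from the $d$ largest of these entries to the remaining ones sum to at least $c$. Summing (4.5) over the remaining entries gives $c\mu_d\le2n\kappa\mu_{d+1}$. So if we divide the list into consecutive groups of $s_I$ entries, the entries within a group differ by a factor of at most $C_0^n$.

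We show inductively that these groups are the blocks, in their given order. Suppose that the blocks of $I$ preceding $l$ form the first groups. The largest remaining entry is at least $w_l/n$, so every entry of the next group is at least $w_l/C_1$. All entries of later blocks are at most $w_l/K<w_l/C_1$. Hence the next group is block $l$. This proves the first assertion.

If $\phi_j>0$ at a break, then $\theta_j=\tau$. Since $Z$ commutes with $Q_j$, Lemma 4.3(ii) and (2.3) give

$$
\phi_j\le\kappa w_{j+1}-cw_j/C_1\le0,
$$

a contradiction. Thus $\phi_b=0$ at the end of every run, and Lemma 4.4(iii) gives $h_l\le0$ for all $l$. Since $\sum_lh_l=0$, all $h_l$ vanish. By Lemma 4.4(i), so do all $X_l$. ∎

*Proof of Proposition 4.2.* We keep the notation of the last proof. Since $X_{pp}=0$, we have $(J\lambda)_p=g_p\lambda_p$. With $\tilde V_k=U^*V_kU$,

$$
X_{pq}=\sum_{k,u}(\tilde V_k)_{pu}\,\lambda_u\,\overline{(\tilde V_k)_{qu}}-\frac{\lambda_p+\lambda_q}2\sum_{k,u}\overline{(\tilde V_k)_{up}}\,(\tilde V_k)_{uq}.
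$$

The Cauchy–Schwarz inequality, applied to both sums, gives

$$
|X_{pq}|\le\tfrac12\sqrt{g_pg_q}\,\big(\sqrt{\lambda_p}+\sqrt{\lambda_q}\big)^2 .
$$

Put $\tilde H_{pq}=\mathrm iX_{pq}/(\lambda_p-\lambda_q)$ if $p$ and $q$ lie in different blocks, and $\tilde H_{pq}=0$ otherwise. Then $\tilde H$ is Hermitian and $-\mathrm i[\tilde H,\sigma]+X=0$. Thus $U\sigma U^*$ is a fixed point of (2.1) for $H=U\tilde HU^*$.

Entries of $\lambda$ in different blocks differ by a factor of at least $K/C_1\ge9$. Hence $|\tilde H_{pq}|\le\sqrt{g_pg_q}$, and therefore $\|H\|_2\le\sum_pg_p=\kappa$. ∎

*Proof of Theorem 4.1.* By Theorem 3.1 it suffices to approximate each $\mu\in\mathsf{skel}\cap\Delta_\downarrow$ within a fixed factor. The points $(1-t)\mu+t\mathbf e/n$ also lie in the skeleton, and $\mathsf{fix}$ is compact. So we may assume that $\mu$ is strictly positive.

Choose one lazy flag for each of the finitely many maximal elements of $\Sigma$. Let $K$ and $C_1$ be the largest of the corresponding constants in Proposition 4.2. For one of these flags, $\mu$ is constant on each block, with values $\nu_1\ge\dots\ge\nu_m$.

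Let $w_j$ be proportional to $(nK)^{-j}n_j\nu_j$ and normalized to sum $1$. Then $w_j\ge Kw_{j+1}$, and $w_j$ lies within a factor $(nK)^n$ of $n_j\nu_j$. Proposition 4.2 provides a point of $\mathsf{fix}$ within a factor $C_1(nK)^n$ of $\mu$. ∎

### 4.2. The Factor Cannot Be Removed

Stabilizable and strongly stabilizable points coincide for qubits [9] and for unital systems [10, Lem. 5.5]. For qutrits they can be arbitrarily far apart.

Let $|a\rangle,|b\rangle\in\mathbb C^3$ be orthonormal, and let $z\ge2$ and $\delta>0$. Consider one thermal transition together with weak depolarization, given by the Lindblad terms

$$
\sqrt z\,|a\rangle\langle b|,\qquad|b\rangle\langle a|,\qquad\sqrt\delta\,|i\rangle\langle j|\quad(i,j=1,2,3).
$$

**Theorem 4.6.** *For this system, every strongly stabilizable $\lambda\in\Delta_\downarrow$ satisfies $\lambda_1<8z^{3/2}\lambda_3$. If $\delta$ is small enough in terms of $z$, there is a stabilizable $\lambda$ with $\lambda_1\ge\frac12z^2\lambda_3$. In that case any admissible constant in Theorem 4.1 exceeds $z^{1/4}/4$, even if constant Hamiltonians of arbitrary norm are allowed.*

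*Proof.* Let $u_i$ be the columns of $U$, and put $a_i=|\langle u_i|a\rangle|^2$ and $b_i=|\langle u_i|b\rangle|^2$. Then $J_{ij}(U)=za_ib_j+b_ia_j+\delta$.

For the stabilizable point, average the generator of a basis with $(u_1,u_2)=(a,b)$ and that of a basis with $(u_2,u_3)=(a,b)$. This is the mechanism of heat-bath algorithmic cooling, cf. [13]. At $\delta=0$ the average is an irreducible birth–death chain whose stationary vector is proportional to $(z^2,z,1)$. The second assertion follows by continuity in $\delta$.

Now let $L_U\lambda=0$ with $\lambda\in\Delta_\downarrow$. All rates are positive, so we may rescale to $\lambda_3=1$. Suppose that $\lambda_1\ge8z^{3/2}$. Put $\alpha=\sum_ia_i\lambda_i$ and $\beta=\sum_ib_i\lambda_i$, both of which lie in $[1,\lambda_1]$. Equation (2.2) reads

$$
a_i(z\beta-\lambda_i)-b_i(z\lambda_i-\alpha)=\delta(3\lambda_i-\lambda_1-\lambda_2-\lambda_3).
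$$

The right side is positive for $i=1$ and negative for $i=3$. Hence

$$
a_1(z\beta-\lambda_1)>b_1(z\lambda_1-\alpha)\ge0,\qquad b_3(z-\alpha)>a_3(z\beta-1)\ge0 .
$$

The first chain gives $\beta>\lambda_1/z\ge8\sqrt z$ and $b_1\lambda_1\le2a_1\beta$. The second gives $\alpha<z$ and $a_3\le2/\beta<1/4$. It follows that $a_1\le\alpha/\lambda_1<1/8$, so $a_2>1/2$ and $\lambda_2\le\alpha/a_2<2z$.

Since $\langle a|b\rangle=0$, we have $\sqrt{a_2b_2}\le\sqrt{a_1b_1}+\sqrt{a_3b_3}$. Therefore

$$
b_2\le4(a_1b_1+a_3b_3)\le b_1/2+8/\beta .
$$

Combining these estimates,

$$
\beta=b_1\lambda_1+b_2\lambda_2+b_3\le\tfrac32b_1\lambda_1+16z/\beta+1\le\tfrac38\beta+3\sqrt z .
$$

So $\beta<5\sqrt z$, a contradiction. This proves the first assertion.

Finally, changing each entry by a factor of at most $C$ changes the ratio of the largest entry to the smallest by a factor of at most $C^2$. Hence an admissible constant satisfies $C^2>\sqrt z/16$. ∎

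## 5. Arbitrary Trajectories

Spectra far from the skeleton may be reachable, although they cannot be held. The next result shows that no control can spend much time there. If the $V_k$ are triangularizable, then $\mathsf{skel}=\Delta$ and there is nothing to prove.

**Theorem 5.1.** *Suppose that the $V_k$ are not simultaneously triangularizable. Let $\rho(t)$ solve (2.1) with locally integrable $H(t)$ and invertible $\rho(0)$, and let $\lambda(t)$ be its spectrum. For $x\ge1$ and $T>0$, the set $\Theta$ of times $t\in[0,T]$ with $\lambda(t)\notin[\mathsf{skel}]_{x^{n-1}}$ has measure*

$$
|\Theta|\le\frac{\kappa T-\log\det\rho(0)}{\gamma x}.
$$

*Proof.* Write $\rho=U\operatorname{diag}(\lambda)U^*$ with $\lambda\in\Delta_\downarrow$. As long as $\rho$ is invertible, we have almost everywhere

$$
\frac{d}{dt}\log\det\rho=\sum_k\|\rho^{-1/2}V_k\rho^{1/2}\|_2^2-\kappa=\sum_{i,j}J_{ij}(U)\frac{\lambda_j}{\lambda_i}-\kappa.\tag{5.1}
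$$

This is at least $-\kappa$, so $\rho$ stays invertible.

For $t\in\Theta$, Lemma 2.3 shows that $D=D_x(\lambda(t))\notin\Sigma$. The last sum in (5.1) is at least $xf^d_{\sf out}(-L_U)$ for each $d\in D$, and hence at least $x\gamma$. Integrating gives

$$
0\ge\log\det\rho(T)\ge\log\det\rho(0)+x\gamma|\Theta|-\kappa T .\qquad∎
$$

Let $C$ be the constant of Theorem 4.1. Then, in the long run, such a trajectory spends at most a fraction $\kappa/(\gamma x)$ of its time outside $[\mathsf{fix}]_{Cx^{n-1}}$.

**Remark 5.2.** The first sum in (5.1) is the squared norm of a simultaneous conjugate of $(V_1,\dots,V_r)$. This is the function studied by Kempf and Ness [5]. The appearance of invariant flags is thus analogous to the Hilbert–Mumford criterion for representations of algebras [6].

## 6. Conclusions

For every finite-dimensional GKS–Lindblad generator, the types of lazy flags determine the stabilizable set up to a bounded factor, and they can be recovered from it. Up to a further bounded factor, all that unrestricted control can hold is already held by constant Hamiltonians of norm at most $\kappa$. Table 1 collects the results.

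| Question | Answer | Reference |
|---|---|---|
| Which spectra are stabilizable? | The skeleton, and nothing beyond a factor $R_*^{n-1}$ of it | Thm. 3.1 |
| Which Gibbs distributions, at all temperatures? | Those whose degeneracies match a lazy flag | Cor. 3.4 |
| When is the skeleton exact? | For unital or triangularizable noise, and only then | Cor. 3.5 |
| What does time dependence gain? | A factor bounded for each generator, but unbounded over qutrit generators | Thms. 4.1, 4.6 |
| Where do full-rank trajectories spend their time? | Within a factor $x^{n-1}$ of the skeleton, except for a long-run fraction $O(1/x)$ | Thm. 5.1 |

*Table 1. Summary of results. All constants depend on the generator.*

We do not know whether every point of the skeleton is itself strongly stabilizable. Theorem 4.1 gives this only up to a bounded factor.

## References

[1] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

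[2] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk, *Statistical Inference under Order Restrictions*, Wiley, 1972.

[3] A. M. Bloch, H. Flaschka, and T. Ratiu, *A convexity theorem for isospectral manifolds of Jacobi matrices in a compact Lie algebra*, Duke Math. J. 61 (1990), 41–65.

[4] V. Gorini, A. Kossakowski, and E. C. G. Sudarshan, *Completely positive dynamical semigroups of N-level systems*, J. Math. Phys. 17 (1976), 821–825.

[5] G. Kempf and L. Ness, *The length of vectors in representation spaces*, Lecture Notes in Math. 732, Springer, 1979, 233–243.

[6] A. D. King, *Moduli of representations of finite dimensional algebras*, Quart. J. Math. 45 (1994), 515–530.

[7] G. Lindblad, *On the generators of quantum dynamical semigroups*, Comm. Math. Phys. 48 (1976), 119–130.

[8] T. Linowski, Ł. Rudnicki, and C. Gneiting, *Spectral stabilizability*, arXiv:2212.12245.

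[9] E. Malvetti, *Optimal control of a Markovian qubit with unitary control*, arXiv:2404.09279.

[10] E. Malvetti, F. vom Ende, G. Dirr, and T. Schulte-Herbrüggen, *Reachability, coolability, and stabilizability of open Markovian quantum systems with fast unitary control*, arXiv:2308.00561.

[11] P. Rooney, A. M. Bloch, and C. Rangan, *Flag-based control of orbit dynamics in quantum Lindblad systems*, arXiv:1602.06353.

[12] S. Sauer, C. Gneiting, and A. Buchleitner, *Optimal coherent control to counteract dissipation*, Phys. Rev. Lett. 111 (2013), 030405.

[13] L. J. Schulman, T. Mor, and Y. Weinstein, *Physical limits of heat-bath algorithmic cooling*, Phys. Rev. Lett. 94 (2005), 120501.

[14] C. Tomei, *The topology of isospectral manifolds of tridiagonal matrices*, Duke Math. J. 51 (1984), 981–996.

[15] F. vom Ende, E. Malvetti, G. Dirr, and T. Schulte-Herbrüggen, *Exploring the limits of controlled Markovian quantum dynamics with thermal resources*, arXiv:2303.01891.
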